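# A Matter of Degree: Tight Bounds for Degree-Based Pivoting in Interaction-Loss Clustering

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study how far the choice of pivots can improve the algorithms of Mandaglio, Tagarelli and Gullo (KDD 2020) for Min-Interaction-Loss-Clustering. Their algorithm MIL samples pivots uniformly and is a 5-approximation under a global condition, $K\ge0$, on the expected interactions. Their algorithm D-MIL samples pivots in proportion to their degrees, and its analysis was left open. Under the same condition, we prove that the worst-case expected ratio of D-MIL is exactly 5, and that no other choice of pivots does better. We also show that a strong preference for high degrees is harmful. If pivots are sampled in proportion to the $\beta$-th power of the degree, the ratio under $K\ge0$ exceeds 5 for every $\beta>8$, and equals $(1+o(1))\beta/\ln\beta$ as $\beta\to\infty$.

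**CCS CONCEPTS**

• **Theory of computation → Approximation algorithms analysis**; • **Mathematics of computing → Graph algorithms**.

**KEYWORDS**

interaction loss, correlation clustering, pivot sampling, lower bounds

## 1 INTRODUCTION

How much two users of a system interact may depend on whether they are placed in the same group. Mandaglio, Tagarelli and Gullo [10] model this by a graph with two distributions of interaction strength on each edge, and ask for a clustering of minimum expected interaction loss. Their two basic algorithms repeatedly choose a *pivot* and cluster it with the remaining vertices that prefer to be with it. MIL chooses the pivot uniformly. It is a 5-approximation whenever an instance-dependent constant $K$ is nonnegative. D-MIL chooses the pivot in proportion to its current degree. It has a smaller loss than MIL on all ten real networks tested in [10], where its approximation guarantee is posed as an open problem.

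The difficulty is that the analysis of uniform pivoting relies on the three vertices of a triangle being equally likely pivots. Under D-MIL, an adversary can use missing edges to make good pivots less likely than bad ones. However, every missing edge also adds to the loss of every clustering. The question is whether this price covers the damage. We show that it does for D-MIL, with no increase in the factor, and that it does not when the bias is strong.

**Contributions.** All of the following ratios refer to instances with $K\ge0$.

- No choice of pivots gives a ratio below 5, even if it is followed by $o(|V|)$ single-vertex relocations (Section 4.1). The example is a weighted version of one by Fischer *et al.* [6].
- Our main result is that D-MIL meets this bound: its ratio is exactly 5. It also has ratio at most 2 under the additional hypothesis of [10, Theorem 6] (Section 4.2). The usual round-by-round inequality is false for D-MIL, and we replace it by a nonlinear potential.
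- Sampling in proportion to the $\beta$-th power of the degree has ratio above 5 for every $\beta>8$. Its ratio is $(1+o(1))\beta/\ln\beta$ as $\beta\to\infty$ (Section 5).

## 2 RELATED WORK

**Uniform pivoting.** Correlation clustering is due to Bansal *et al.* [3]. Ailon *et al.* [1] proved that uniform pivoting has ratio 3 on complete signed graphs, and ratio 5 when the two weights of each pair sum to one. The guarantee of MIL follows from the latter result by reweighting [10], an approach developed further in [11]. Fischer *et al.* [6] used a complete graph minus a perfect matching to show that no pivot order beats 3 in the unweighted case.

**Non-uniform pivoting.** Fischer *et al.* [6] also sample pivots according to vertex weights, but those weights are fixed and appear in the objective. The weights of D-MIL change in every round and do not scale the objective. García-Soriano *et al.* [7] propose sampling by *positive* degree as a heuristic, whereas D-MIL counts edges of both signs. Balmaseda *et al.* [2] analyze maximum-degree pivots in an auxiliary graph for cluster deletion. We know of no earlier guarantee for D-MIL.

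**Other ways of forming clusters.** Better ratios are possible if one changes more than the pivots. For weights that sum to one, randomized assignment to the pivot gives 3 in quadratic time [12], and linear programming gives 2.06 [5]. See [8] for recent progress on unweighted instances. Our lower bounds therefore concern the algorithms of [10] and their variants, and are not hardness results. The analyses of modified pivot algorithms in [4, 9] use non-local or amortized charging, as ours does, although for a different purpose.

## 3 PROBLEM DEFINITION

### 3.1 Interaction loss and pivot algorithms

An instance consists of a graph $(V,E)$ with $n$ vertices and, for each unordered pair $e$, two expected interaction strengths. The strength is $\mu_e^+$ if the ends of $e$ are together and $\mu_e^-$ if they are apart. Both are zero on the set $\overline E$ of non-edges. We scale the upper bound $M$ of [10] to 1, so that $\mu_e^\pm\in[0,1]$.

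**Problem 1 (Min-Interaction-Loss-Clustering [10]).** *Find a clustering $\mathcal C$ of $V$ minimizing*
$$\ell(\mathcal C)=\sum_{e\text{ together}}(1-\mu_e^+)+\sum_{e\text{ apart}}(1-\mu_e^-),$$
*where the sums range over all pairs, including non-edges.*

Write OPT for the minimum. Following [10], put
$$\tau_e^\pm=\frac{1\pm(\mu_e^+-\mu_e^-)}2,\qquad K=\frac12\sum_e(1-\mu_e^+-\mu_e^-).$$
Then
$$\ell(\mathcal C)=g(\mathcal C)+K,\qquad\text{where}\quad g(\mathcal C)=\sum_{e\text{ together}}\tau_e^-+\sum_{e\text{ apart}}\tau_e^+. \tag{1}$$
An edge is *positive* if $\mu_e^+>\mu_e^-$.

**Definition 1 (Pivot algorithm).** *A pivot algorithm maintains the set $W$ of unclustered vertices, initially $V$. In each round it chooses $u\in W$, outputs the cluster $C_u$ consisting of $u$ and its positive neighbors in $W$, and removes $C_u$ from $W$. The pairs inside $W$ that meet $C_u$ are* decided *in that round.*

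Let $d_u$ be the degree of $u$ in the subgraph of $(V,E)$ induced by $W$. MIL chooses $u$ uniformly. For $\beta>0$, let D-MIL$_\beta$ choose $u$ with probability proportional to $d_u^\beta$. If $W$ spans no edge, it outputs singletons. D-MIL is the case $\beta=1$. The *ratio* of an algorithm is the supremum of $\mathbb E[\ell]/\mathrm{OPT}$ over instances with $K\ge0$ and $\mathrm{OPT}>0$.

In examples, an edge is *attracting* if $(\mu^+,\mu^-)=(1,0)$ and *repelling* if $(\mu^+,\mu^-)=(0,1)$. The model of [10] requires strengths strictly below $M$, but this does not affect any supremum. Indeed, replacing each $\mu_e^\pm$ on $E$ by $\varepsilon+(1-2\varepsilon)\mu_e^\pm$ preserves the graph, the signs and the condition $K\ge0$, and changes each loss by at most $\varepsilon n^2$.

### 3.2 From losses to errors

Fix an optimal clustering $\mathcal O$. It divides the pairs into six types.

| | positive edge | other edge | non-edge |
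|---|---|---|---|
| together in $\mathcal O$ | $P$ | $R$ | $N$ |
| apart in $\mathcal O$ | $Q$ | $Z$ | $Y$ |

The pairs in $H=R\cup N\cup Q\cup Y$ are *defects*. An *error* of a clustering is a pair in $P\cup Z$ on which it differs from $\mathcal O$. Let $X$ denote the number of errors. The next lemma is the usual observation behind majority rounding [1, 3].

**Lemma 1.** *Every clustering has loss at most $\mathrm{OPT}+X$. Moreover, $|H|\le2(\mathrm{OPT}-K)$.*

*Proof.* Let $c\in[0,1]$ be the contribution of a pair to $g(\mathcal O)$. Treating the pair differently changes its contribution by $1-2c\le1$. For a defect we have $c\ge1/2$, so the change is nonpositive. It also follows that $g(\mathcal O)\ge|H|/2$. Now apply (1). □

## 4 ANALYSIS OF THE ALGORITHMS

### 4.1 A lower bound for every choice of pivots

The hill-climbing procedure of [10, Algorithm 3] relocates at most one vertex per iteration. The following bound allows for $I$ such iterations.

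**Theorem 1.** *For all integers $s\ge2$ and $k\ge1$ there is an instance with $n=2sk$ and $K=0$ on which every execution of every pivot algorithm, followed by any $I\le k$ single-vertex relocations, has loss at least*
$$\Big(1+4\big(1-\tfrac1s\big)\big(1-\tfrac Ik\big)\Big)\mathrm{OPT}.$$
*In particular, every pivot algorithm has ratio at least 5, even with $o(n)$ relocations.*

*Proof.* Take $k$ groups of $2s$ vertices, with repelling edges between groups. In each group, give a perfect matching the strengths $(1/2,1/2)$ and make all other pairs attracting. Then $K=0$, and clustering by groups is optimal, with loss $ks/2$.

The first pivot in a group takes the whole group except its matched partner, and so cuts $2s-2$ attracting edges. At least $k-I$ groups contain no relocated vertex. The final loss is therefore at least $ks/2+(k-I)(2s-2)$. For the last assertion, let $k\to\infty$ and then $s\to\infty$. □

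**Sparse graphs.** Such examples must be dense. For $|E|\le\frac12\binom n2$, the sufficient condition for $K\ge0$ given in [10], pivoting has asymptotically the same worst case as an arbitrary clustering.

**Proposition 1.** *Fix $0<\rho\le1/2$. On instances with $|E|\le\rho\binom n2$, every clustering has loss at most $\mathrm{OPT}/(1-\rho)$, and no pivot algorithm guarantees a smaller constant.*

*Proof.* Every loss lies between $|\overline E|$ and $\binom n2$. For tightness, take a bipartite graph with $\lfloor\rho\binom n2\rfloor$ edges, all attracting. A single cluster has loss $|\overline E|$. Every pivot cluster induces a star, so a pivot algorithm has loss at least $\binom n2-n$. □

### 4.2 Degree-proportional sampling

For uniform pivots, the triangle argument of [1] shows that each round makes, in expectation, at most twice as many errors as it decides defects. This inequality fails under any degree bias.

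**Example 1.** Let $k\ge1$, $j\ge2$, $n=12kj$ and $\gamma=1/(12k)$. Split $V$ into $k$ large parts of size $3j$ and $9k$ small parts of size $j$. Pairs in different parts are attracting edges. Pairs inside a small part are non-edges. Pairs inside a large part are edges with
$$\mu^+=\mu^-=\frac12\Big(1+\frac{3j-3}{3j-1}\Big).$$
The clustering $\mathcal O=\{V\}$ is optimal. Since $|N|/|R|=(3j-3)/(3j-1)$, we have $K=0$ and $\mathrm{OPT}=|H|/2$.

Let $j\to\infty$, so that $|H|\sim\frac34\gamma n^2$. A first pivot in a part of size $an$ makes $(a(1-a)+o(1))n^2$ errors, each adding 1 to the loss. It leaves $(a^2/2+o(1))n^2$ defects undecided. Under D-MIL$_\beta$, the probability that this pivot lies in a large part tends to
$$\pi=\frac1{1+3(1-\gamma)^\beta}>\frac14. \tag{2}$$
Twice the number of decided defects, minus the number of errors, is $(\frac32\gamma-a+o(1))n^2$. Its expectation is $(2\gamma(\frac14-\pi)+o(1))n^2$, which is negative.

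In this example the defects left undecided are harmless, since no positive edge remains among them. Our potential takes this into account.

**The potential.** Write $P(S)$ for the set of $P$-pairs inside $S$, and similarly for the other types. Write $P(S,S')$ for the $P$-pairs between $S$ and $S'$. The *blocks* of $W$ are its nonempty intersections with the clusters of $\mathcal O$. Define
$$\phi(S)=2|N(S)|+\min\{2|R(S)|,\,|P(S)|\},$$
$$\Phi(W)=2|Q(W)|+2|Y(W)|+\sum_{A\text{ block of }W}\phi(A).$$
Clearly $0\le\Phi(W)\le2|H|$.

Fix $W$ and put $m=|W|-1$. Let $P_u,R_u,N_u,Q_u,Z_u,Y_u$ be the sets of vertices of $W$ that form a pair of the respective type with $u$. Denote their sizes by $p_u,r_u,\nu_u,q_u,z_u,y_u$, and set
$$L_u=R_u\cup N_u,\qquad h_u=r_u+\nu_u,\qquad \bar d_u=\nu_u+y_u=m-d_u.$$
Thus $C_u=\{u\}\cup P_u\cup Q_u$, and $L_u$ is what the pivot $u$ leaves of its block.

Let $X_u$ be the number of errors made in this round if $u$ is the pivot. Define the *surplus*
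$$\Gamma(u)=\Phi(W)-\Phi(W\setminus C_u)-X_u.$$
For $u$ in the block $A$, we split it into
$$\Gamma^{\rm in}(u)=\phi(A)-\phi(L_u)-|P(P_u,L_u)|,\qquad \Gamma^{\rm out}(u)=\Gamma(u)-\Gamma^{\rm in}(u).$$
Our goal is to show that $\sum_u d_u\Gamma(u)\ge0$.

A block $A$ is *cohesive* if $2|R(A)|\le|P(A)|$, and *loose* otherwise. A pair inside $W$ is *funded* if it belongs to $Q\cup Y\cup N$ or is an $R$-pair in a cohesive block. Let $t_u$ be the number of funded pairs containing $u$. Then $q_u+\bar d_u\le t_u\le m$, and $t_u=q_u+r_u+\bar d_u$ in a cohesive block. For $w\in P_u$, put
$$\omega_{uw}=2d_uy_w+q_u(t_u+\bar d_u-2\bar d_w). \tag{3}$$

**Pairs not contained in the pivot's block.** The first step reduces the analysis to quantities attached to positive edges within blocks.

**Lemma 2.** $\displaystyle\sum_{u\in W}d_u\Gamma^{\rm out}(u)\ge\sum_{u\in W}\sum_{w\in P_u}\omega_{uw}.$

*Proof.* Let $u$ lie in the block $A$. Deleting vertices from another block $B$ decreases $\phi(B)$ by at least 2 for each funded pair removed. For cohesive $B$ this holds because $\phi(B)=2|N(B)|+2|R(B)|$. For loose $B$ it holds because the minimum in $\phi$ cannot increase. Hence
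$$\Gamma^{\rm out}(u)\ge\sum_{e\subseteq W,\ e\not\subseteq A,\ e\cap C_u\ne\emptyset}\big(2[e\text{ is funded}]-[e\text{ is an error}]\big), \tag{4}$$
where brackets denote indicators. We claim that this sum is at least
$$2\sum_{w\in P_u}(q_w+y_w)+\sum_{v\in Q_u}\big(t_v-p_u-p_v+|Q_v\cap Z_u|\big)-|Z(Q_u)|. \tag{5}$$
Each term of (5) counts pairs, with $p_uq_u$ counting those between $P_u$ and $Q_u$. Writing $f=[e\text{ is funded}]$, we compare the two expressions pair by pair.

| ends of $e$ | contribution to (4) | contribution to (5) |
|---|---|---|
| $u$, and a vertex outside $A$ | $2f$ | at most $f$ |
| one in $P_u$, one outside $A\cup Q_u$ | $2f$ | $2f$ |
| one in $P_u$, one in $Q_u$ | $3f-1$ | $3f-1$ |
| one in $Q_u$, one outside $C_u$ | $2f-[e\in P]$ | at most $2f-[e\in P]$ |
| both in $Q_u$ | $2f-[e\in Z]$ | $2f-[e\in Z]-2[e\in P]$ |

This proves the claim. Now multiply (5) by $d_u$ and sum over $u$. Exchange $u$ and $w$ in the term $d_uq_w$, exchange $u$ and $v$ in the term $d_u|Q_v\cap Z_u|$, and use $|Z(Q_u)|=\frac12\sum_{v\in Q_u}|Q_u\cap Z_v|$. The result is
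$$\sum_u\sum_{w\in P_u}\big(2d_uy_w+q_u(2d_w-d_u)\big)+\sum_u\sum_{v\in Q_u}B_{uv}, \tag{6}$$
where
$$B_{uv}=d_u(t_v-p_v)+|Q_u\cap Z_v|\,(d_v-d_u/2).$$

We next show that $B_{uv}\ge-p_v(m-t_v)$. This is equivalent to
$$d_ut_v+(m-d_u)p_v-p_vt_v\ \ge\ |Q_u\cap Z_v|\,(d_u/2-d_v). \tag{7}$$
The left side is at least $m\min\{t_v,p_v\}-p_vt_v\ge0$, which settles the case $d_u\le2d_v$. If $d_u>2d_v$, then $t_v\ge m-d_v>d_v\ge z_v$. The left side is then at least $(d_u-p_v)t_v\ge(d_u-d_v)z_v$, and (7) follows again.

The second sum in (6) is therefore at least $-\sum_vq_vp_v(m-t_v)$. Since $2d_w-d_u-m=\bar d_u-2\bar d_w$, expression (6) is at least $\sum_u\sum_{w\in P_u}\omega_{uw}$. □

**Pairs inside the pivot's block.** The terms $\omega_{uw}$ can be negative. The next two lemmas show that each block compensates for its own terms. For a block $A$, let
$$\Psi(A)=\sum_{u\in A}\Big(d_u\Gamma^{\rm in}(u)+\sum_{w\in P_u}\omega_{uw}\Big).$$

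**Lemma 3.** *If $A$ is loose, then $\Psi(A)\ge0$.*

*Proof.* We have $\phi(A)=2|N(A)|+|P(A)|$ and $\phi(L_u)\le2|N(L_u)|+|P(L_u)|$. Also $|P(A)|\ge|P(L_u)|+|P(P_u,L_u)|$. Therefore
$$\Gamma^{\rm in}(u)\ge2\big(|N(A)|-|N(L_u)|\big)\ge\sum_{w\in P_u}\big(2\nu_w-|N_w\cap P_u|\big).$$
Fix $w\in P_u$ and let $\kappa=|N_w\cap P_u|\le\min\{\nu_w,p_u\}$. Since $d_u\ge q_u$ and $t_u\ge q_u$, equation (3) gives $\omega_{uw}\ge q_u^2-2q_u\nu_w$. Using $d_u\ge p_u+q_u$, we obtain
$$d_u(2\nu_w-\kappa)+\omega_{uw}\ge p_u(2\nu_w-\kappa)-q_u\kappa+q_u^2\ge\kappa^2-q_u\kappa+q_u^2\ge0.$$
Summing over $u$ and $w$ proves the lemma. □

**Lemma 4.** *If $A$ is cohesive, then $\Psi(A)\ge0$.*

*Proof.* Let $b=|A|-1$, and let $h(A),r(A),\nu(A)$ be the sums of $h_u,r_u,\nu_u$ over $A$. Cohesiveness gives $\phi(A)=h(A)$.

The two entries of the minimum in $\phi(L_u)$ give two lower bounds on $\Gamma^{\rm in}(u)$. By the first entry, $\phi(A)-\phi(L_u)$ is at least twice the number of defects in $A$ that meet $P_u$. Since $|P(P_u,L_u)|\le p_uh_u$,
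$$\Gamma^{\rm in}(u)\ge\sum_{w\in P_u}(h_w-h_u). \tag{8}$$
By the second entry, $\phi(L_u)+|P(P_u,L_u)|\le\sum_{v\in L_u}(\nu_v+p_v)$. Since $\nu_v+p_v=b-r_v$,
$$\Gamma^{\rm in}(u)\ge h(A)-\sum_{v\in L_u}(b-r_v). \tag{9}$$

Split the degree into its internal and external parts:
$$d_u=(b-\nu_u)+c_u,\qquad c_u=q_u+z_u=m-b-y_u.$$
Both parts are nonnegative. For the external part we use (8), which gives
$$\sum_{u\in A}c_u\Gamma^{\rm in}(u)\ge\sum_{uw\in P(A)}(y_w-y_u)(h_w-h_u). \tag{10}$$
For the internal part we use (9) and the symmetry of the relation $v\in L_u$:
$$\begin{aligned}
\sum_{u\in A}(b-\nu_u)\Gamma^{\rm in}(u)
&\ge b\,h(A)+b\sum_{u\in A}h_u^2-\nu(A)h(A)-\sum_{u\in A}\sum_{v\in L_u}\nu_ur_v\\
&\ge|A|\sum_{u\in A}h_u^2-\nu(A)\big(h(A)+r(A)\big)+\sum_{uw\in P(A)}(r_u\nu_w+r_w\nu_u)\\
&\ge\sum_{uw\in P(A)}\big((h_w-h_u)^2+2r_ur_w+r_u\nu_w+r_w\nu_u\big).
\end{aligned} \tag{11}$$
The second line uses $h_u\le b$ and the disjointness of $L_u$ and $P_u$. The third uses $\nu(A)(h(A)+r(A))=h(A)^2-r(A)^2$, together with
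$$|A|\sum_{u\in A}h_u^2-h(A)^2=\sum_{\{u,w\}\subseteq A}(h_w-h_u)^2,\qquad r(A)^2\ge\sum_{uw\in P(A)}2r_ur_w.$$

By (10) and (11), $\Psi(A)\ge\sum_{uw\in P(A)}T_{uw}$, where
$$T_{uw}=(h_w-h_u)^2+(y_w-y_u)(h_w-h_u)+2r_ur_w+r_u\nu_w+r_w\nu_u+\omega_{uw}+\omega_{wu}.$$
It remains to show that $T_{uw}\ge0$. By symmetry, assume that $D=\bar d_w-\bar d_u\ge0$. Write $D=s+\delta$, where $s=\nu_w-\nu_u$ and $\delta=y_w-y_u$. Then
$$h_w-h_u=s+r_w-r_u,\qquad r_u\nu_w+r_w\nu_u\ge s(r_u-r_w).$$
Hence the terms of $T_{uw}$ other than $\omega_{uw}+\omega_{wu}$ sum to at least
$$sD+(r_w-r_u)D+r_u^2+r_w^2\ \ge\ D^2-\delta D-r_uD+r_u^2.$$
Since $A$ is cohesive, (3) becomes
$$\omega_{uw}=2d_uy_w+q_u(q_u+r_u-2D),\qquad \omega_{wu}=2d_wy_u+q_w(q_w+r_w+2D)\ge0.$$
With $\zeta=D-q_u-r_u/2$, it follows that
$$T_{uw}\ge\zeta^2+\tfrac34r_u^2-\delta D+2d_uy_w.$$
This is nonnegative if $\delta\le0$. If $\delta>0$, then $y_w\ge\delta$. Also $d_u\ge c_u\ge\max\{q_u,\delta\}$, because $c_u-c_w=\delta$. Thus $2d_uy_w\ge q_u\delta+\delta^2$, and
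$$T_{uw}\ge\zeta^2-\delta\zeta+\tfrac34r_u^2-\tfrac12\delta r_u+\delta^2=\big(\zeta-\tfrac\delta2\big)^2+\tfrac34\big(r_u-\tfrac\delta3\big)^2+\tfrac23\delta^2\ge0.\qquad\square$$

**Approximation guarantees.** We can now answer the question of [10].

**Theorem 2.** *On every instance, D-MIL satisfies*
$$\mathbb E[X]\le2|H|\qquad\text{and}\qquad\mathbb E[\ell]\le5\,\mathrm{OPT}-4K.$$
*Its ratio on instances with $K\ge0$ is exactly 5.*

*Proof.* We show by induction on $|W|$ that, starting from $W$, the expected number of further errors is at most $\Phi(W)$. If $W$ spans no edge, no further error is possible. Otherwise, the induction hypothesis bounds this expectation by
$$\frac{\sum_ud_u\big(X_u+\Phi(W\setminus C_u)\big)}{\sum_ud_u}=\Phi(W)-\frac{\sum_ud_u\Gamma(u)}{\sum_ud_u}.$$
By Lemmas 2–4, $\sum_ud_u\Gamma(u)\ge\sum_A\Psi(A)\ge0$, which completes the induction.

Thus $\mathbb E[X]\le\Phi(V)\le2|H|$. Lemma 1 gives the bound on the loss, and Theorem 1 gives the matching lower bound. □

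The stronger guarantee proved for MIL in [10, Theorem 6] also extends to D-MIL.

**Theorem 3.** *If $K\ge0$ and $0\le\mu_e^+-\mu_e^-\le1/2$ for every pair $e$, then D-MIL satisfies $\mathbb E[\ell]\le2\,\mathrm{OPT}$.*

*Proof.* We may take $\mathcal O=\{V\}$. Separating a defect does not change the loss, and each error adds at most $1/2$. Defects have $\tau_e^-=1/2$, and all pairs have $\tau_e^-\ge1/4$. By Theorem 2,
$$\mathbb E[X]\le\min\{2|H|,|P|\}\le|H|+|P|/2\le2g(\mathcal O).$$
Hence $\mathbb E[\ell]\le\mathrm{OPT}+g(\mathcal O)\le2\,\mathrm{OPT}$. □

Hill climbing never increases the loss, so both upper bounds also hold for the combined algorithm D-MIL_R of [10].

## 5 STRONGER DEGREE BIAS

Since degree bias helps in the experiments of [10] and leaves the worst-case ratio unchanged, it is natural to try more of it. Let $\alpha(\beta)$ be the ratio of D-MIL$_\beta$ on instances with $K\ge0$. By Theorem 2, $\alpha(1)=5$.

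### 5.1 Losing the factor 5

**Theorem 4.** *For every $\beta>8$, we have $\alpha(\beta)>5$.*

*Proof.* Use Example 1. For fixed $\beta$, equation (2) gives $\pi=\frac14+\frac3{16}\beta\gamma+O(\gamma^2)$ as $\gamma\to0$. As $j\to\infty$, the quantity $\mathrm{OPT}/n^2$ tends to $\frac38\gamma$, and $(\mathbb E[\ell]-\mathrm{OPT})/n^2$ tends to
$$3\gamma(1-3\gamma)\pi+\gamma(1-\gamma)(1-\pi)=\tfrac32\gamma+\tfrac38(\beta-8)\gamma^2+O(\gamma^3).$$
The limiting ratio is therefore $5+(\beta-8)\gamma+O(\gamma^2)$. This exceeds 5 when $k$ is large. □

### 5.2 Growth of the ratio

**Lemma 5** (proof in *Appendix A*). *Let $\beta>0$, let $\eta,\theta\in(0,1)$, and put $\lambda=(1-\eta)^{-\beta}$. On every instance, D-MIL$_\beta$ satisfies*
$$\mathbb E[X]\le\frac{1+6\theta}{\eta}\,|\overline E|+\frac{6\lambda}{\theta}\,|H|.$$

**Theorem 5.** *As $\beta\to\infty$, we have $\alpha(\beta)=(1+o(1))\,\beta/\ln\beta$.*

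*Proof.* We always have $|\overline E|\le\mathrm{OPT}$, and $K\ge0$ implies $|H|\le2\,\mathrm{OPT}$. Lemmas 1 and 5 therefore give
$$\alpha(\beta)\le1+\frac{1+6\theta}\eta+\frac{12\lambda}\theta.$$
For large $\beta$, choose $\theta=1/\ln\beta$ and $\lambda=\beta/\ln^3\beta$. Then $\eta=1-\lambda^{-1/\beta}\sim(\ln\beta)/\beta$, and the upper bound follows.

For the lower bound, let $k=\lfloor\beta/(\ln\beta+\ln\ln\beta)\rfloor$. Take $k$ groups of $j$ vertices, and $\lceil kj/(\beta-1)\rceil$ further vertices called *hubs*. Pairs containing a hub are attracting edges. Pairs inside a group are non-edges, and pairs between groups are repelling edges. Then $K=|\overline E|/2\ge0$.

Let $j\to\infty$ with $\beta$ fixed, so that the fraction of hubs tends to $1/\beta$. The clustering into singletons has loss at most $(\frac1{2k}+\frac1\beta+o(1))n^2$. If the first pivot is a hub, the output is a single cluster, with loss $\binom{kj}2\sim(1-1/\beta)^2n^2/2$.

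Hubs have degree $n-1$, and the other vertices have degree $n-j$. The odds against the first pivot being a hub thus tend to
$$(\beta-1)\Big(1-\frac{1-1/\beta}k\Big)^\beta\le\beta e^{-(\beta-1)/k}\le\frac e{\ln\beta}.$$
Since $k=o(\beta)$, we obtain $\alpha(\beta)\ge(1-o(1))k=(1-o(1))\beta/\ln\beta$. □

**Maximum-degree pivots.** Consider the last construction with one hub and groups of size two. The hub is the unique vertex of maximum degree, and choosing it gives loss $\binom{n-1}2$. Singletons give loss $3(n-1)/2$. Always choosing a vertex of maximum degree can therefore lose a factor of $(n-2)/3$, even when $K\ge0$.

## 6 CONCLUSIONS

Under $K\ge0$, D-MIL has ratio exactly 5, the best that can be achieved by changing only the pivots. The guarantee depends on the strength of the degree bias: it fails for every exponent above 8, and the ratio grows asymptotically as $\beta/\ln\beta$.

Two questions remain open. We have not determined which exponents in $(0,8]$, other than 1, give ratio 5. Also, Theorem 1 gives the lower bound 5 only for $o(n)$ relocations, so it does not determine the ratio when hill climbing runs to convergence.

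## REFERENCES

[1] N. Ailon, M. Charikar, and A. Newman. 2008. Aggregating inconsistent information: Ranking and clustering. *JACM* 55, 5, 23:1–23:27.

[2] V. Balmaseda, Y. Xu, Y. Cao, and N. Veldt. 2024. Combinatorial Approximations for Cluster Deletion: Simpler, Faster, and Better. In *Proc. ICML*.

[3] N. Bansal, A. Blum, and S. Chawla. 2004. Correlation Clustering. *Machine Learning* 56, 89–113.

[4] S. Behnezhad, M. Charikar, V. Cohen-Addad, A. Ghafari, and W. Ma. 2025. Correlation Clustering Beyond the Pivot Algorithm. In *Proc. ICML*. 3473–3499.

[5] S. Chawla, K. Makarychev, T. Schramm, and G. Yaroslavtsev. 2015. Near Optimal LP Rounding Algorithm for Correlation Clustering on Complete and Complete k-partite Graphs. In *Proc. STOC*.

[6] N. Fischer, E. Kipouridis, J. Klausen, and M. Thorup. 2025. A Faster Algorithm for Constrained Correlation Clustering. In *Proc. STACS*. arXiv:2501.03154.

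[7] D. García-Soriano, K. Kutzkov, F. Bonchi, and C. Tsourakakis. 2020. Query-Efficient Correlation Clustering. arXiv:2002.11557.

[8] D. García-Soriano and A. Schohn. 2026. Approximate Dual Separation for the Cluster LP: a 1.387-approximation for Correlation Clustering. arXiv:2607.27829.

[9] D. R. Lolck, M. Thorup, and S. Yan. 2026. Pivot based correlation clustering in the presence of good clusters. arXiv:2603.12052.

[10] D. Mandaglio, A. Tagarelli, and F. Gullo. 2020. In and Out: Optimizing Overall Interaction in Probabilistic Graphs under Clustering Constraints. In *Proc. ACM KDD*. doi:10.1145/3394486.3403190.

[11] D. Mandaglio, A. Tagarelli, and F. Gullo. 2021. Correlation Clustering with Global Weight Bounds. In *Proc. ECML PKDD*.

[12] M. Ostovari and A. Zarei. 2025. Improved Combinatorial Approximations for Weighted Correlation Clustering. *DMTCS* 27, 2, #16.

## A PROOF OF LEMMA 5

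Only rounds in which $W$ spans an edge can produce errors, so we consider only those. The quantities $m$, $\bar d_v$ and $h_v$ refer to the current round.

**Marking.** At the start of each round, mark every $v\in W$ with $\bar d_v\ge\eta m$. Marks are permanent. Let $m_v$ be the value of $m$ when $v$ is first marked. A marked vertex $v$ lies in at least $\eta m_v>0$ non-edges. Hence at most $2|\overline E|$ vertices are ever marked, and
$$\Sigma:=\sum_{v\text{ marked}}m_v\le2|\overline E|/\eta.$$
An unmarked vertex has degree above $(1-\eta)m$. Its probability of being the pivot is therefore at least $1/\lambda$ times that of any other vertex.

**Charged errors.** Suppose that the pivot $u$ makes an error on $vw$. Then $u\notin\{v,w\}$, and the triangle $uvw$ has exactly two positive edges. At least one of $uv$ and $uw$ is a defect, since otherwise $\mathcal O$ would put exactly two of the three pairs together.

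For a defect $uv$ inside $W$, let $k_{uv}$ be the number of unmarked vertices of $W$ that are positive neighbors of $u$ or $v$. Charge the error $vw$ to $uv$ if $uv$ is a defect and either $w$ is unmarked or $k_{uv}\ge\theta m$. Apply the same rule with $v$ and $w$ exchanged, charging each error at most once.

The defect $uv$ is charged only when $u$ or $v$ is the pivot. It then receives at most $k_{uv}$ charges if $k_{uv}<\theta m$, and at most $m$ otherwise. In both cases it receives at most $k_{uv}/\theta$. On the other hand, each of the $k_{uv}$ counted vertices would decide $uv$ if chosen as pivot. Conditional on the history, the expected charge to $uv$ in a round is thus at most $2\lambda/\theta$ times the probability that $uv$ is decided in that round. Each pair is decided once, so the expected number of charged errors is at most $2\lambda|H|/\theta$.

**Uncharged errors.** Name the ends of an uncharged error $vw$ with pivot $u$ so that $uv$ is a defect. Then $w$ is marked and $k_{uv}<\theta m$. There are four cases.

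1. *$v$ is marked.* The pair $vw$ was undecided when each of its ends was marked. It is counted in both $m_v$ and $m_w$, so there are at most $\Sigma/2$ such errors.

2. *$v$ is unmarked and $vw\in Z$.* Both $v$ and $w$ join $C_u$, and $v$ is one of fewer than $\theta m\le\theta m_w$ unmarked positive neighbors of $u$. Since $w$ is clustered only once, there are at most $\theta\Sigma$ such errors.

3. *$v$ is unmarked, $vw\in P$, and $h_v\ge\theta m$.* In the first round in which this happens for a given $v$, that vertex lies in only $m\le h_v/\theta$ undecided pairs. Summing over $v$ gives at most $2|H|/\theta$ such errors.

4. *$v$ is unmarked, $vw\in P$, and $h_v<\theta m$.* The block containing $v$ and $w$ has at most $1+h_v+k_{uv}<1+2\theta m_w$ unmarked vertices. Its set of unmarked vertices can only shrink in later rounds. Each marked $w$ therefore accounts for at most $1+2\theta m_w$ such errors, for a total of at most $2|\overline E|+2\theta\Sigma$.

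Adding these bounds, and using $|\overline E|\le|H|$, $\lambda\ge1$ and $\theta<1$, we obtain
$$\mathbb E[X]\le\Big(\frac12+3\theta\Big)\frac{2|\overline E|}\eta+\frac{2\lambda+2}\theta|H|+2|\overline E|\le\frac{1+6\theta}\eta|\overline E|+\frac{6\lambda}\theta|H|.\qquad\square$$
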